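# Online Fractional Throughput Maximization in Random Order: A Doubly Logarithmic Competitive Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online fractional packing when a known number of variables arrive in uniformly random order and capacities are arbitrary. We give an algorithm, ROPA, that is $O(\log\log n)$-competitive for throughput maximization with $n$ links and fixed paths. The optimal ratio in adversarial order is $\Theta(\log n)$, and earlier random-order techniques give $O(\log n/\log\log n)$. We also prove a lower bound of $\Omega(\log\log n/\log\log\log n)$. This answers a question of London, Chen, Vardi and Wierman about online packing with stochastic inputs. For increasing concave utilities that vanish at zero, the ratio is $O(\log\log n+\log\kappa)$, where $\kappa$ is a known bound on how differently two sources value a shared link. The dependence on $\kappa$ is nearly optimal for $\kappa\le n$.**

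## I. Introduction

This paper determines, up to a triply logarithmic factor, how much a random arrival order helps in online throughput maximization. Sources arrive one at a time, each with a fixed path through a network of $n$ capacitated links. Each is given an irrevocable rate on arrival, and the objective is the total rate. With unit capacities this is fractional hypergraph matching under edge arrivals.

The question comes from London, Chen, Vardi and Wierman [1]. Their algorithm LOCO solves network utility maximization (NUM) by simulating an online algorithm on a random ordering of the sources. Its $O(\log n)$ guarantee is inherited from Buchbinder and Naor [2], whose analysis allows any order. London et al. ask whether better bounds hold for stochastic inputs [1, Section III-B].

Random order is known to give near-optimal solutions when every request is small compared with the capacities [3]–[5]. In NUM, a single source may fill a link. Scaling the requests down makes those techniques applicable, but the resulting ratio is $O(\log n/\log\log n)$.

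We show that the true gain is exponential. Our algorithm, ROPA (Random-Order PAcking), has ratio $O(\log\log n)$ for all capacities and any number of sources.

### A. Summary of Contributions

Suppose that each source uses at most $\alpha$ links and each link carries at most $\beta$ sources. Let $\omega=\max\{2,\min\{\beta,\log\alpha\}\}$. In adversarial order, the optimal ratio for throughput is $\Theta(\omega)$. For random order, with the number of sources and these bounds known, we prove the following.

1) ROPA is $O(\log\omega)$-competitive for throughput (Theorem 2). Every algorithm has ratio $\Omega(\log\omega/\log\log\omega)$ (Theorem 9).
2) For general nonnegative constraint matrices and increasing concave utilities that vanish at zero, ROPA is $O(\log\omega+\log\kappa)$-competitive. Here $\kappa$ is a known bound on the *spread*, defined in Section II (Theorem 1).
3) When $\beta$ is unrestricted, linear utilities of spread $\kappa\le\alpha$ force a ratio of $\Omega(\log\kappa/\log\log\kappa)$. If the spread is also unrestricted, the optimal ratio is $\Theta(\log\alpha/\log\log\alpha)$ (Proposition 8 and Theorem 10).

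These results concern online algorithms. Section III-C explains their relation to local computation.

### B. Related literature

Buchbinder and Naor [2] give a ratio of $O(\log n+\log\kappa)$ for linear packing in adversarial order, and $O(\log\alpha)$ for throughput. Tröbst and Udwani [6] find the sharp constant for fractional hypergraph matching.

The closest work on random-order packing is by Kesselheim, Radke, Tönnis and Vöcking [3]. They re-solve the program at each arrival and analyze the loads by exposing the order backwards. This is $(1-\epsilon)$-competitive when capacities exceed requests by a factor $\Omega(\log\alpha/\epsilon^2)$. Our load test and our treatment of small rates follow their method. Without a capacity assumption, that method gives $O(\log\alpha/\log\log\alpha)$ (Proposition 8). We know of no better earlier bound in terms of $\alpha$ or $n$, even for throughput.

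We also draw on the secretary problem with downward-closed constraints on $m$ items. Babaioff, Immorlica and Kleinberg [7] prove a lower bound of $\Omega(\log m/\log\log m)$. Rubinstein [8] obtains $O(\log m)$ for binary values, and Rubinstein and Singla [9] obtain it for general values; see also Zhang [10]. From [8] we take the idea of accepting an item when it fits an optimal extension, analyzed by a union bound over accepted sets. From [9] we take the idea of giving each value scale its own time window, largest first.

Those guarantees depend on $m$, which is not bounded in terms of $n$ or $\alpha$. Our main new step removes that dependence. An entropic regularizer produces rates that are either small enough to concentrate, or nearly feasible after mild subsampling. That regularization gives stability is classical [11], and Dong and Yoshida [12] use stability for learning in random order.

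Our first lower bound is a fractional version of the example in [7]. The second uses weighted nested intervals, as do Göbel et al. [13] for integral independent sets.

## II. Network Utility Maximization

### A. Model

There are $m$ sources and $n$ links, and link $j$ has capacity $c_j>0$. Given $A\in\mathbb R_+^{m\times n}$, the problem is

$$\max_x\ \sum_{i=1}^m f_i(x_i)\qquad\text{subject to}\qquad A^Tx\le c,\quad 0\le x\le\bar x .$$

The path of source $i$ is $L_i=\{j:A_{ij}>0\}$, which may be any nonempty set of links. Its maximum rate is $\bar x_i\in(0,\infty]$, and there are no minimum rates. Each $f_i:\mathbb R_+\to\mathbb R_+$ is continuous, concave and strictly increasing, with $f_i(0)=0$. *Throughput maximization* is the case $A_{ij}\in\{0,1\}$ and $f_i(x)=x$.

For $j\in L_i$, let $v_{ij}=f_i(c_j/A_{ij})$ be the value to $i$ of the whole of link $j$. The *spread* is at most $\kappa\ge1$ if $v_{ij}\le\kappa v_{i'j}$ whenever $i$ and $i'$ share link $j$. A $0/1$ matrix with a common utility function has spread $1$, whatever the capacities and maximum rates.

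We write $\log$ for $\log_2$, $S+i$ for $S\cup\{i\}$, and $z(S)$ for $\sum_{i\in S}z_i$.

### B. Online Algorithms for Network Utility Maximization

An online algorithm knows $m$, $c$ and the bounds $\alpha,\beta,\kappa$. The choices $\alpha=n$ and $\beta=m$ are always valid. When source $i$ arrives, it reveals $f_i$, $\bar x_i$ and its row of $A$, and the algorithm fixes $x_i$. The constraints must hold with probability one.

For throughput in adversarial order, the ratio $O(\log\alpha)$ comes from [2]. The ratio $\beta$ comes from giving each source a $1/\beta$ fraction of its largest feasible rate.

A standard example shows that the better of these is optimal up to a constant. Take $2^h$ unit links. In each of $h$ rounds, two sources request the two halves of the current link set, and a random half becomes current. The optimum is at least $h$. Each online rate loads the final link with probability $1/2$, so the expected online throughput is at most $2$.

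### C. Performance metrics

Let $OPT$ be the offline optimum. An algorithm is *$\gamma$-competitive in random order* if its expected utility is at least $OPT/\gamma$ on every instance. The expectation is over a uniformly random order and the algorithm's coins. ROPA solves a bounded number of convex programs per arrival, and we treat these as solved exactly.

## III. Random-Order Packing

### A. An overview of ROPA

ROPA computes an *offer* for each source by solving a regularized program on sources it has seen. Small offers produce concentrated loads and are easy to serve. On any one link, the offers that are too big to concentrate span only $\Lambda=O(\log\omega+\log\kappa)$ scales.

Large offers present two difficulties. They need not be jointly feasible, and decisions about many lesser offers can block a few greater ones. The regularizer ensures that a random $\Theta(1/\Lambda)$ fraction of the large offers is nearly feasible. Serving each scale in its own time window, of length $\Theta(1/\Lambda)$, addresses the blocking. The windows themselves select the random fraction, so the factor $\Lambda$ is lost only once.

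We use the following parameters, without optimizing constants:

$$\varepsilon=2^{-32},\qquad \nu=\min\{\beta,\lceil\log(\alpha/\varepsilon)\rceil\},\qquad \Lambda=2\lceil\log(2\kappa\nu)\rceil+2,$$

$$\lambda=\Lambda\nu,\qquad \eta=1/\lambda,\qquad \delta=\varepsilon/\Lambda .$$

Since $2^{\Lambda/2}\ge\max\{4\kappa\nu,\Lambda\}$, we have $2^\Lambda\ge4\kappa\lambda$.

**Step 1) Computing offers.**

*Step 1a) Changing variables.* We allocate utilities $y_i=f_i(x_i)$ in place of rates. Define

$$b_i=f_i\Big(\min\big\{\bar x_i,\min_{j\in L_i}c_j/A_{ij}\big\}\Big),\qquad g_{ij}(y)=A_{ij}f_i^{-1}(y)/c_j .$$

Each $g_{ij}$ is convex and nondecreasing, with $g_{ij}(0)=0$. For $j\in L_i$, $0\le y\le b_i$ and $0\le a\le1$, it follows that

$$b_i\le v_{ij},\qquad g_{ij}(ay)\le a\,g_{ij}(y),\qquad g_{ij}(y)\le y/v_{ij}\le1. \tag{1}$$

The problem is now to maximize $\sum_i y_i$ over the compact, convex, downward-closed set

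$$P=\Big\{y:\ 0\le y\le b,\ \ \sum_i g_{ij}(y_i)\le1\ \text{ for all } j\Big\}.$$

Vectors indexed by a subset of the sources are extended by zeros.

*Step 1b) Generating ranks.* Draw $m$ independent uniform numbers in $[0,1]$, sort them, and assign them to the arrivals in order. The resulting ranks $r(i)$ are independent and uniform, and we regard them as arrival times. Let $S_t=\{i:r(i)\le t\}$. Also draw an independent time $\tau$ uniformly from $[1/4,1/2]$.

*Step 1c) Regularizing.* For $0\le y\le b_i$, let

$$u_i(y)=y+\frac1\Lambda\int_0^y\ln\frac{(1+\eta)b_i}{s+\eta b_i}\,ds .$$

The integrand lies between $0$ and $\ln(1+\lambda)\le\Lambda$, so

$$y\le u_i(y)\le2y,\qquad u_i''(y)=-\frac1{\Lambda(y+\eta b_i)}. \tag{2}$$

Let $y(S)$ be the unique maximizer of $\sum_i u_i(y_i)$ over the vectors in $P$ supported on $S$, and let $\Phi(S)$ be the maximum. Computing them requires only the data of $S$. An offer $y_i(S)$ is *small* if it is below $\eta b_i$, and *large* otherwise.

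*Step 1d) Testing loads.* A *load test* is specified by an interval $(s,s']$, a base set $S\subseteq S_s$ and a threshold $\ell$. A source $i$ with rank in the interval has *current offer*

$$p_i=y_i\big(S\cup\{i':s<r(i')\le r(i)\}\big).$$

It *passes* if

$$\sum_{i':\,s<r(i')<r(i)}\min\{g_{i'j}(p_{i'}),\eta\}\le\ell\qquad\text{for all } j\in L_i .$$

By considering the last passing source on link $j$, we get

$$\sum_{i\text{ passes}}\min\{g_{ij}(p_i),\eta\}\le\ell+\eta. \tag{3}$$

ROPA runs one of the following three steps, chosen uniformly at random. Sources that the chosen step does not serve receive zero.

**Step 2) Serving small offers.** Run the load test on $(1/4,1/2]$ with base $S_{1/4}$ and threshold $2$. A passing source whose current offer is small receives $p_i/3$.

**Step 3) Serving large offers.**

*Step 3a) Forming classes and windows.* A source $i\notin S_\tau$ is a *candidate* if $y_i(S_\tau+i)$ is large. Its *weight* $q_i$ is the largest integer power of $256$ not exceeding $y_i(S_\tau+i)/2$. It belongs to *class* $k\in\mathbb Z$ if $q_i=256^{-k}$. Class $k$ belongs to *block* $\lfloor k/\Lambda\rfloor$.

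For $h=0,\dots,\Lambda$, define the window $I_h=(\tau+h\delta,\tau+(h+1)\delta]$. The candidates of class $k$ with rank in $I_0$ form its *training set* $D_k$. Those with rank in $I_{1+(k\bmod\Lambda)}$ form its *live set* $R_k$. Within a block, the live sets therefore arrive in decreasing order of weight.

*Step 3b) Planning.* Each block is processed separately and keeps a set $W$ of *accepted* sources, initially empty. Let $D_{>k}$ be the union of the training sets of its classes after $k$. Given $W$ and a set $X$ of class-$k$ candidates, consider the program

$$\begin{aligned}\max\quad&\sum_{i\in X\cup D_{>k}}q_iz_i\qquad\text{over } z\in[0,1]^{W\cup X\cup D_{>k}}\\ \text{subject to}\quad&(q_iz_i)_i\in P,\qquad z(X)\le|D_k|,\qquad z_i\ge1/8\ \text{ for } i\in W.\end{aligned} \tag{4}$$

Its maximizer of least Euclidean norm is the *plan*. The plan depends on the sets involved, but not on their order of arrival.

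Class $k$ starts with $X=D_k$ and examines its first $\min\{|D_k|,|R_k|\}$ live sources. When such a source $i$ arrives, add it to $X$ and compute the plan $z$. If $z(X)<|D_k|/2$, *abort* the class and examine no more of its sources. Otherwise, add $i$ to $W$ exactly when $z_i\ge1/8$.

*Step 3c) Certifying.* In each window, run a separate load test with base $S_\tau$ and threshold $2/\Lambda$. All sources in the window take part. A candidate is *certified* if it passes and $p_i\ge q_i$. A source that is both accepted and certified receives $q_i/40$. Certification does not affect Step 3b.

**Step 4) Serving the top offer of each block.** Define candidates as in Step 3a and compare them by weight, breaking ties with independent random labels. In each block, select the first candidate after time $(1+\tau)/2$ that beats all earlier candidates of the block. It receives $q_i/3$.

**Algorithm 1: ROPA (Random-Order PAcking)**

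```
Input: m, c, and the bounds α, β, κ
Draw the ranks and the time τ
Choose one of Steps 2, 3, 4 uniformly at random
for each arriving source i do
    y_i ← 0
    Step 2: if i passes and p_i is small,      y_i ← p_i / 3
    Step 3: if i is accepted and certified,    y_i ← q_i / 40
    Step 4: if i is selected in its block,     y_i ← q_i / 3
    output the rate x_i with f_i(x_i) = y_i
```

### B. Analysis of ROPA

We state the general guarantee first and then specialize it to throughput.

**Theorem 1.** *In the model of Section II, ROPA always returns a feasible solution and is $O(\log\omega+\log\kappa)$-competitive in random order.*

**Theorem 2.** *For throughput maximization with arbitrary capacities and maximum rates, ROPA is $O(\log\omega)$-competitive in random order. In particular, its ratio is $O(\log\log n)$. The same holds for a $0/1$ matrix with any common utility function allowed in Section II.*

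*Proof of Theorem 2.* Apply Theorem 1 with $\kappa=1$ and $\alpha\le n$. □

The regularizer enters the proof of Theorem 1 through the next lemma. It shows that adding sources cannot shrink many large offers unless it also raises the optimum.

**Lemma 3.** *Let $S\subseteq T$. Let $F$ be the set of $i\in S$ for which $y_i(S)$ is large and $y_i(T)<y_i(S)/2$. Then*

$$\sum_{i\in F}y_i(S)\le16\Lambda\,\big(\Phi(T)-\Phi(S)\big).$$

*Proof.* Expand each $u_i$ to second order around $y_i(T)$ and evaluate at $y_i(S)$. Since $y(S)$ is feasible for the program on $T$, optimality of $y(T)$ makes the sum of the first-order terms nonpositive. By (2),

$$\Phi(T)-\Phi(S)\ge\sum_{i\in T}\frac{(y_i(S)-y_i(T))^2}{2\Lambda\,(\max\{y_i(S),y_i(T)\}+\eta b_i)}.$$

For $i\in F$, the numerator is at least $y_i(S)^2/4$ and the denominator is at most $4\Lambda y_i(S)$. □

We need three further lemmas, which are proved in the appendix. The first controls the load tests.

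**Lemma 4.** *(a) Let $\theta$ be a positive integer, $0<\zeta\le1$ and $0<s<t\le1$. For a link $j$, let*

$$Y=\sum_{i:\,s<r(i)<t}\min\{g_{ij}(y_i(S_{r(i)})),\zeta\}.$$

*Conditioned on the set of sources of rank below $t$ and on all other ranks, $\mathbb E\,(1+\theta\zeta)^{Y/\zeta}\le(t/s)^\theta$.*

*(b) Consider a load test on $(s,s']$ with base $S_s$ and threshold at least $\log(s'/s)+1/\Lambda$. Conditioned on $r(i)=t\in(s,s']$ and on $S_t$, source $i$ fails with probability at most $\varepsilon$.*

Let $M_{\rm small}$ and $M_{\rm large}$ be the expected sums of the small and large coordinates of $y(S_\tau)$. Restricting an optimal solution to $S_t$ gives $\mathbb E\,\Phi(S_t)\ge t\cdot OPT$. Hence, by (2),

$$\mathbb E\sum_i y_i(S_t)\ge\frac t2\,OPT,\qquad M_{\rm small}+M_{\rm large}\ge\frac{OPT}8. \tag{5}$$

Let $D$ be the set of all training sources, and let $Z=\{i\in D:y_i(S_{\tau+\delta})<q_i\}$. The weights of $D\setminus Z$ form a vector in $P$.

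**Lemma 5.** *We have $\mathbb E\,q(D)\ge2^{-8}\delta M_{\rm large}$ and $\mathbb E\,q(Z)\le256\,\varepsilon\delta\,OPT$. The expected weight of the uncertified live sources is at most $260\,\varepsilon\delta\,OPT$.*

Let $W^*$ be the set of sources accepted in all blocks. Let $H$ be the sum of $256^{-k}$ over the classes $k$ that contain a candidate.

**Lemma 6.** *Every program (4) that ROPA solves is feasible, and in each block $(q_i/8)_{i\in W}\in P$. Moreover,*

$$256\,\mathbb E\,q(W^*)\ge\tfrac18\,\mathbb E\,q(D)-17\,\mathbb EH-2\,\mathbb E\,q(Z).$$

Each block plans as though it had all the capacity. The next claim shows that the blocks can nevertheless be combined.

**Claim 7.** *Each of Steps 2, 3 and 4 returns a vector in $P$.*

*Proof.* No allocation exceeds $b_i$. Fix a link $j$ that some source uses, and let $v_j$ be the largest $v_{ij}$ among its sources.

In Step 2, a small offer has $g_{ij}(p_i)\le\eta$ by (1). By (3), the offers served have total load at most $3$. Dividing them by $3$ gives load at most $1$.

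In Step 3, call a served source *heavy* if $g_{ij}(q_i)>\eta$. By (1), a heavy source satisfies

$$v_j\,256^{-\Lambda}<\frac{v_j}{\kappa\lambda}\le\eta v_{ij}<q_i\le v_j .$$

The heavy sources thus lie in at most $\Lambda$ consecutive classes, and so in at most two blocks. By Lemma 6, their loads $g_{ij}(q_i/8)$ sum to at most $2$.

Every other served source has $g_{ij}(q_i)\le\min\{g_{ij}(p_i),\eta\}$. By (3), these loads sum to at most $3/\Lambda$ in each of the $\Lambda$ live windows. The allocations $q_i/8$ therefore have load at most $5$, and the allocations $q_i/40$ have load at most $1$.

In Step 4, list the selected sources on link $j$ in decreasing order of weight. The first two have $g_{ij}(q_i)\le1$. Since the blocks are distinct, for $s\ge1$ the $(s+2)$-th has weight at most $v_j256^{-s\Lambda}$. Its load is then at most $\kappa\,256^{-s\Lambda}\le2^{-s}$. The total is at most $3$, and dividing the weights by $3$ suffices. □

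We will use one identity. For an interval $I\subseteq(0,1]$ and a nonnegative function $\varphi$,

$$\mathbb E\sum_{i:\,r(i)\in I}\varphi(i,S_{r(i)})=\int_I\mathbb E\sum_{i\in S_t}\varphi(i,S_t)\,\frac{dt}t, \tag{6}$$

because both sides equal $\int_I\sum_i\mathbb E\,\varphi(i,S_t+i)\,dt$.

*Proof of Theorem 1.* Feasibility is Claim 7. Let $V_2,V_3,V_4$ be the expected utilities of Steps 2, 3 and 4.

On $[1/4,1/2]$ we have $1/t\ge2$, and $\tau$ has density $4$. So Lemma 4(b) and (6) give

$$V_2\ge\frac{1-\varepsilon}{6}M_{\rm small}\ge\frac{M_{\rm small}}7 .$$

Given $\tau$ and $S_\tau$, the candidates have independent uniform ranks in $(\tau,1]$. Step 4 selects the best candidate of a block if it arrives after $(1+\tau)/2$ and the second best, if any, arrives before that time. This has probability at least $1/4$. The best weight is at least half of the block's contribution to $H$, so $V_4\ge\mathbb EH/24$.

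Lemmas 5 and 6 give

$$40V_3\ge\mathbb E\,q(W^*)-260\,\varepsilon\delta\,OPT\ge2^{-19}\delta M_{\rm large}-\mathbb EH-262\,\varepsilon\delta\,OPT .$$

Adding the three bounds and using (5),

$$7V_2+40V_3+24V_4\ge(2^{-22}-2^9\varepsilon)\,\delta\,OPT=2^{-23}\delta\,OPT .$$

Thus $(V_2+V_3+V_4)/3=\Omega(OPT/\Lambda)$, and $\Lambda=O(\log\omega+\log\kappa)$. □

For very large spread, the method of [3] alone gives a better bound.

**Proposition 8.** *In the model of Section II with $\alpha\ge4$, there is an $O(\log\alpha/\log\log\alpha)$-competitive algorithm in random order, whatever the spread.*

*Proof.* Define $y(S)$ using the parameters for $\kappa=1$. Neither (5) nor Lemma 4(a) uses the bound on the spread. Put $\theta=\lceil\log\alpha\rceil$ and $\ell=(\theta+\log 2\alpha)/\log(1+\theta)$. Run the load test on $(1/4,1/2]$ with base $S_{1/4}$ and threshold $\ell$, truncating loads at $1$ in place of $\eta$. Give each passing source $p_i/(\ell+1)$. This is feasible by (1) and the argument for (3).

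Condition on $r(i)=t$ and on $S_t$. By Lemma 4(a) with $\zeta=1$, source $i$ fails with probability at most $\alpha2^\theta(1+\theta)^{-\ell}=1/2$. By (5) and (6), the expected utility is at least $OPT/(16(\ell+1))$. □

### C. Contrasting ROPA and LOCO

A sharper analysis of the online rule used by LOCO could not give Theorem 2. Take one source that uses all $n$ links, each of capacity $1$. That rule [1, Algorithm 2], with its worst-case parameter $B=2\ln(1+n)$, assigns the rate $\ln2/\ln(1+n)$. The optimum is $1$, and the order plays no role.

ROPA uses the data of all earlier sources, so it lacks the neighborhood property required in [1, footnote 3]. We therefore claim no new local computation algorithm. For offline packing LPs with bounded sparsity and bounded coefficient ratios, near-optimal local algorithms are already known [14].

## IV. Lower Bounds

Both bounds hold for randomized algorithms with unlimited computation.

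### A. Throughput

**Theorem 9.** *For throughput maximization with unit capacities, every algorithm has ratio $\Omega(\log\omega/\log\log\omega)$ in random order. In terms of $n$ alone, the ratio is at least $(\frac12-o(1))\ln\ln n/\ln\ln\ln n$.*

*Proof.* Take $N$ sources with no maximum rates. Put each source $i$ in an independent uniform group $\gamma_i\in\{1,\dots,N\}$. There is one link for each $w\in\{1,\dots,N\}^N$, and source $i$ uses link $w$ if $w_{\gamma_i}=i$. The constraints are then equivalent to

$$\sum_{\gamma}\ \max_{i:\gamma_i=\gamma}x_i\le1,$$

where an empty maximum is zero. So $OPT$ is the size of the largest group, whose expectation is $(1+o(1))\ln N/\ln\ln N$ [15].

For an online algorithm, let $a_\gamma$ be the largest rate assigned so far in group $\gamma$. An arriving source receives at most the old value of $a_{\gamma_i}$ plus the increase it causes. The increases sum to at most $1$. Its group is independent of the past, so the old value has expectation at most $1/N$. The expected throughput is therefore at most $2$.

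For the first statement, take the largest $N$ with $N\le\beta$ and $N^N\le\alpha$, so that $\log N=\Theta(\log\omega)$ for large $\omega$. For the second, take the largest $N$ with $N^N\le n$, so that $\ln N=(1-o(1))\ln\ln n$. □

### B. Unequal utilities

**Theorem 10.** *Let $h\ge2$ be an integer and $K=h^2(h^2+1)$. Suppose that $\alpha,\kappa\ge K^h$ and $\beta$ is unrestricted. Then every algorithm has ratio at least $h/7$ in random order, even for linear utilities, a $0/1$ matrix and unit capacities.*

*Proof.* The links are the leaves of a complete $K$-ary tree of depth $h$. Each node at depth $k\ge1$ generates sources by an independent Poisson process of rate $1/h$ on $[0,1]$. Such a source uses the leaves below its node and has utility $K^{-k}x$. Total utility equals the average load of a leaf, so it is at most $1$. Giving rate $1$ to one source at each topmost occupied node shows that $\mathbb E\,OPT\ge1-1/e$.

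Now consider an online algorithm on this process. Split $[0,1]$ into consecutive intervals $J_1,\dots,J_h$ of length $1/h$, and fix $s\in\{2,\dots,2h\}$. Call a source at depth $k$ *eligible* if it arrives in $J_{s-k}$. The depths at which this is possible form an interval $[k_1,k_2]$.

A *chain* consists of one eligible source at each of these depths, along a downward path. The expected number of chains is $K^{k_2}h^{-2(k_2-k_1+1)}$. The sources of a chain share a link, so their rates sum to at most $1$.

Let $\mu=K/h^2=h^2+1$. For an eligible source $i$ at depth $k$, write its number of downward completions to depth $k_2$ as $\mu^{k_2-k}\xi_i$. This number is a generation size of a branching process with Poisson($\mu$) offspring. Given the arrivals at depth $k$, the variable $\xi_i$ thus has mean $1$ and variance at most $1/(\mu-1)=h^{-2}$.

The number of upward completions of $i$ has mean $h^{-2(k-k_1)}$. It depends only on intervals after $J_{s-k}$, while $x_i$ and $\xi_i$ are determined by the end of $J_{s-k}$. Summing the chain constraints, taking expectations and cancelling common factors gives

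$$\sum_k K^{-k}\ \mathbb E\sum_{i\text{ eligible at depth }k}x_i\xi_i\le h^{-2}.$$

We have $x_i\le x_i\xi_i+|\xi_i-1|$, and the last term contributes at most $h^{-3}$ per depth. So the eligible sources yield expected utility at most $2h^{-2}$. Every source is eligible for exactly one $s$, and hence the total is at most $4/h$.

To pass to random order, split $[0,1]$ into $m$ equal slots. A slot with exactly one arrival presents that source. Every other slot presents a dummy source with utility $x/m$, and all dummies share one extra unit link. The slots are independent and identically distributed, so their order is uniform given their contents as a multiset.

An algorithm for $m$ sources can be run on the Poisson process until two arrivals share a slot. That event has probability $o(1)$ as $m\to\infty$. The ratio is therefore at least $(1-1/e)h/4-o(1)$, which exceeds $h/7$ for large $m$. □

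## V. Concluding Remarks

Let $\Lambda^*=\log\log\alpha+\log\min\{\alpha,\kappa\}$, and leave $\beta$ unrestricted. Our results place the optimal random-order ratio for the model of Section II between $\Omega(\Lambda^*/\log\Lambda^*)$ and $O(\Lambda^*)$. Random order thus gives an exponential gain when sources value their shared links comparably. With arbitrary weights, the ratio remains nearly logarithmic.

We have not closed the remaining factor of $\log\Lambda^*$, and the constants in ROPA are far from practical. It is also open whether a doubly logarithmic ratio is possible when sources choose among several paths, or when each source may consult only its earlier neighbors.

## Appendix

### A. Proof of Lemma 4

(a) Suppose that $N$ sources have rank below $t$, and put $a=s/t$. Their order is uniform. It is independent of the number $N_0$ of them with rank at most $s$, which is binomial with parameters $N$ and $a$.

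Expose the order from last to first. Given the arrivals after position $k$, the set $T$ of the first $k$ is known, and the $k$-th arrival is uniform in $T$. Since $y(T)\in P$, its term $w\in[0,\zeta]$ in $Y$ has conditional mean at most $1/k$. By convexity, $(1+\theta\zeta)^{w/\zeta}\le1+\theta w$. Therefore

$$\mathbb E\big[(1+\theta\zeta)^{Y/\zeta}\mid N_0\big]\le\prod_{k=N_0+1}^N\Big(1+\frac\theta k\Big)=\binom{N+\theta}{\theta}\Big/\binom{N_0+\theta}{\theta}.$$

The expectation of the right side is

$$\sum_{k=0}^N\binom{N+\theta}{k+\theta}a^k(1-a)^{N-k}\le a^{-\theta}.$$

(b) If $\nu=\beta$, every sum in the test is at most $\beta\eta=1/\Lambda$, so no source fails. Otherwise, apply (a) with $\theta=\lambda$ and $\zeta=\eta$ to get $\mathbb E\,2^{\lambda Y}\le(s'/s)^\lambda$. By Markov's inequality, each link of $i$ exceeds the threshold with probability at most $2^{-\lambda/\Lambda}=2^{-\nu}\le\varepsilon/\alpha$. A union bound over $L_i$ finishes the proof. □

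### B. Proof of Lemma 5

Fix $\tau$; we average over it at the end. In this proof, define $q_i$ for every source by the formula of Step 3a, with $q_i=0$ if $y_i(S_\tau+i)$ is small. Then $q_i$ is independent of $r(i)$, so

$$\mathbb E\,q(D)=\delta\sum_i\mathbb E\,q_i=\frac\delta\tau\,\mathbb E\sum_{i\in S_\tau}q_i .$$

If $y_i(S_\tau)$ is large, then $q_i\ge y_i(S_\tau)/512$. Since $\tau\le1/2$, the first assertion follows.

Let $G(t)=\mathbb E\,\Phi(S_t)$, which is at most $2\,OPT$, and let $t\in[\tau,\tau+\delta]$. Given $S_t$, each of its members lies in $S_\tau$ with probability $\tau/t$. Restricting $y(S_t)$ to $S_\tau$ shows that $G(\tau)\ge(\tau/t)G(t)$. Hence

$$G(t)-G(\tau)\le8\delta\,OPT .$$

Define

$$U(t)=\sum_i\mathbb E\big[q_i\,\mathbf 1\{y_i(S_t+i)<q_i\}\big].$$

The $i$-th random variable here is independent of $r(i)$. Lemma 3 and the bound $q_i\le y_i(S_\tau+i)/2$ give

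$$\tau U(t)=\mathbb E\sum_{i\in S_\tau}q_i\,\mathbf 1\{y_i(S_t)<q_i\}\le8\Lambda\big(G(t)-G(\tau)\big)\le64\,\varepsilon\,OPT .$$

So $U(t)\le256\,\varepsilon\,OPT$. The second assertion follows because $\mathbb E\,q(Z)=\delta\,U(\tau+\delta)$.

For the third, condition on $S_\tau$. This fixes the weight of each candidate $i$ and its live window $I_h$. Exchanging $I_h$ and $I_0$ by translation preserves the law of the remaining ranks. It also exchanges the two load tests, since they have the same base and threshold. Thus $i$ is as likely to be live and uncertified as to be training and uncertified. It suffices to bound the expected weight of the uncertified training sources.

Now remove the conditioning on $S_\tau$. In $I_0$ we have $p_i=y_i(S_{r(i)})$. The training sources with $p_i<q_i$ have expected weight

$$\int_{I_0}U(t)\,dt\le256\,\varepsilon\delta\,OPT .$$

Any other uncertified training source fails the load test and has $q_i\le p_i$. Lemma 4(b) applies, because $\log(1+\delta/\tau)\le6\delta\le1/\Lambda$. By (6), these sources have expected weight at most

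$$\varepsilon\int_{I_0}\frac{OPT}{t}\,dt\le4\,\varepsilon\delta\,OPT .\qquad\square$$

### C. Proof of Lemma 6

*Feasibility and aborted classes.* Fix a block and write $d_k=|D_k|$. For the analysis, also compute a plan at the start of each class, when $X=D_k$.

At the start of the first class, $W$ is empty. The indicator vector of the block's training sources outside $Z$ is feasible for (4), because their weights are dominated by $y(S_{\tau+\delta})$.

Within a class, the current plan remains feasible when a source is added to $X$ with coordinate zero. It also remains feasible when a source is accepted. So the optimal value never decreases during the class. The last plan of class $k$, restricted to $W\cup D_{>k}$, is feasible at the start of class $k+1$. This proves that all the programs are feasible and that $(q_i/8)_{i\in W}\in P$.

Let $\Delta_k\ge0$ be $q(D_k\cup D_{>k})$ minus the optimal value at the start of class $k$. After the last class of the block, set this quantity to zero. If $z$ is the last plan of class $k$, the restriction just described gives

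$$\Delta_{k+1}\le\Delta_k-256^{-k}\big(d_k-z(X)\big).$$

The subtracted term is nonnegative, and it is at least $q(D_k)/2$ if the class is aborted. The first $\Delta_k$ is at most the weight of $Z$ in the block. Summing over classes and blocks,

$$\sum_{k\text{ aborted}}q(D_k)\le2\,q(Z). \tag{7}$$

*Acceptances in one class.* Fix a class $k$. Condition on $\tau$, on $S_\tau$, on the set $C=D_k\cup R_k$, on $d=d_k$, and on the ranks of all sources outside $C$. The arrival order $\pi$ of $C$ is then uniform, and its first $d$ members form $D_k$.

The conditioning fixes $D_{>k}$ and $\rho=\min\{d,|R_k|\}$. It also fixes the live sets of the earlier classes in the block; let $N$ be their total size. Let $a_k$ be the number of sources accepted in class $k$. We claim that

$$\Pr[\text{class $k$ is not aborted and } a_k\le\rho/256]\le2^Ne^{-\rho/32}. \tag{8}$$

We may assume that $\rho\ge1$. Fix three objects:

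- a subset $W_0$ of the $N$ earlier live sources;
- a set of positions $J\subseteq\{d+1,\dots,d+\rho\}$ with $|J|\le\rho/256$;
- an injection $w:J\to C$.

For $t\in\{d+1,\dots,d+\rho\}\setminus J$, put

$$X_t=\{\pi(1),\dots,\pi(t)\},\qquad W_t=W_0\cup\{w(s):s\in J,\ s<t\}.$$

Let $E_t$ be the event that (4) is feasible for $(W_t,X_t)$ and its plan satisfies $z(X_t)\ge d/2$ and $z_{\pi(t)}<1/8$. These events are defined without reference to the algorithm's decisions. If the event in (8) occurs, then for some triple $(W_0,J,w)$ we have $\pi|_J=w$ and every $E_t$ holds.

Condition on $\pi|_J=w$ and expose the other positions from last to first. When position $t$ is reached, $X_t$, its plan, and all events $E_{t'}$ with $t'>t$ are determined. The source $\pi(t)$ is uniform in $X_t\setminus w(J)$.

Suppose that the plan exists and $z(X_t)\ge d/2$. Since $|X_t|\le2d$, the coordinates below $1/8$ contribute at most $d/4$. So at least $d/4$ members of $X_t$ have $z_i\ge1/8$, and at least $d/8$ of these lie outside $w(J)$. Hence $E_t$ has conditional probability at most $15/16$.

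For fixed $J$, the probabilities $\Pr[\pi|_J=w]$ sum to one over $w$. There are $2^N$ choices of $W_0$ and at most $(256e)^{\rho/256}$ choices of $J$. The probability in (8) is thus at most

$$2^N(256e)^{\rho/256}\,e^{-255\rho/4096}\le2^Ne^{-\rho/32},$$

as claimed.

If $\rho\ge32(N+1)$, the bound in (8) is at most $1/2$. Outside the event in (8), we have $256a_k+d\cdot\mathbf 1\{k\text{ aborted}\}\ge\rho$. Therefore

$$\mathbb E\big[256a_k+d_k\mathbf 1\{k\text{ aborted}\}\big]\ge\rho/2-16(N+1). \tag{9}$$

Inequality (9) also holds for smaller $\rho$, since its right side is then negative.

*Summing over classes.* From now on, condition only on $\tau$ and $S_\tau$. The sizes $|D_k|$ and $|R_k|$ have the same mean, which we call $\mu_k$. Their difference is a sum of independent centered variables, one per candidate, and has variance $2\mu_k$. Hence

$$\mathbb E\,\rho=\mu_k-\tfrac12\,\mathbb E\big||D_k|-|R_k|\big|\ge\mu_k-\sqrt{\mu_k/2}\ge\frac{\mu_k}2-\frac14 .$$

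Also $\mathbb EN\le\sum_{k'<k}\mu_{k'}$. Averaging (9) gives

$$\mathbb E\big[256a_k+d_k\mathbf 1\{k\text{ aborted}\}\big]\ge\frac{\mu_k}4-17-16\sum_{k'<k}\mu_{k'} .$$

Multiply by $256^{-k}$ and sum over the classes that contain a candidate. Since $\sum_k256^{-k}\mu_k=\mathbb E\,q(D)$ and $\sum_{k>k'}256^{-k}=256^{-k'}/255$, we obtain

$$256\,\mathbb E\,q(W^*)+\mathbb E\sum_{k\text{ aborted}}q(D_k)\ge\Big(\frac14-\frac{16}{255}\Big)\mathbb E\,q(D)-17H .$$

The coefficient of $\mathbb E\,q(D)$ exceeds $1/8$. Applying (7) and averaging over $\tau$ and $S_\tau$ proves the lemma. □
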